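# Pathwise Brownian distance covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Székely and Rizzo proved that Brownian covariance, an average over all pairs of Brownian paths, equals distance covariance for random vectors with finite second moments. We show that the average over paths can be dispensed with. Almost every single pair of paths, magnified about random points, recovers the distance covariance of all distributions simultaneously, with no moment condition. When distance covariance is finite, the magnified covariance also converges in law to its Brownian counterpart; otherwise it tends to infinity in probability. For distributions on a fixed bounded set the relative error tends to zero uniformly, and its exact order is found in every dimension. We also determine all deterministic functions that recover distance covariance in this way. The results hold for fractional Brownian motion of every index.

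*Key words and phrases.* Distance covariance, Brownian covariance, independence, quadratic variation, heavy tails.

## 1. Introduction

Distance covariance $\mathcal V(X,Y)$, due to Székely, Rizzo and Bakirov [17], measures dependence between random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$, and vanishes only under independence. Székely and Rizzo [16, Theorem 8] gave it a probabilistic meaning. If $X$ and $Y$ have finite second moments and $W,W'$ are independent Brownian motions, then

$$E\big[\operatorname{Cov}^2\big(W(X),W'(Y)\mid W,W'\big)\big]=\mathcal V^2(X,Y).\tag{1.1}$$

The left side is the squared *Brownian covariance* $\mathcal W^2(X,Y)$.

Identity (1.1) averages over all paths, needs moments, and describes only the variance of the conditional covariance. This paper removes these three restrictions. We fix one pair of paths, place small copies of $X$ and $Y$ at random positions in their domains, and take the normalized covariance of the values read there. The only averaging is over the position, orientation and size of the copies. Outside one null set of paths, which does not depend on the distribution of $(X,Y)$, the following hold as the copies shrink:

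(i) The mean square of this covariance tends to $\mathcal V^2(X,Y)\in[0,\infty]$ for every distribution.

(ii) If $\mathcal V<\infty$, the covariance converges in law. Whenever $\mathcal W$ exists, the limit is the law of the conditional covariance in (1.1). If $\mathcal V=\infty$, its absolute value tends to infinity in probability.

(iii) The relative error in (i) tends to zero uniformly over all dependent distributions on a given bounded set.

Much is known about extensions of (1.1). Lyons [11] developed the theory in metric spaces, and Sejdinovic et al. [14] identified distance covariance with a kernel dependence measure; see also Edelmann and Goeman [5]. Böttcher, Keller-Ressel and Schilling [2] and Kanagawa et al. [8] replaced Brownian motion by other Gaussian fields, and Langmore [9] studied random field representations of kernel distances. Janson [7] found minimal moment conditions for several definitions of distance covariance. In these representations the field is integrated out. To our knowledge, no version for a single path has been given. Finitely many random features, as in Rahimi and Recht [12], give uniform *additive* approximations, but cannot give (iii); see Example 3.

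Several ideas used here have earlier sources. Wschebor [18] discovered that the small increments of one Brownian path, read at a random point, are asymptotically normal; León and Rouault [10] treat process versions. Our Lemma 4 is a result of this type. Averaging a Fourier transform over rotations and dilations is Beck's device in discrepancy theory [1]. Using quadratic variation as a hypothesis on an individual path follows Föllmer [6].

Section 2 gives the definitions and the exact domain of (1.1). The main result is Theorem 2 in Section 3. Rates and converse results are in Section 4, and applications in Section 5.

## 2. Distance covariance and Brownian covariance

**Notation.** Fix $0<\alpha,\beta<2$; the Brownian case is $\alpha=\beta=1$. Write $\langle x\rangle=1+|x|$ and $e_x(t)=e^{it\cdot x}-1$, and fix unit vectors $x_*\in\mathbb R^p$, $y_*\in\mathbb R^q$. The Fourier transform of a function is $\hat u(\xi)=\int e^{-i\xi\cdot a}u(a)\,da$. For finite signed or complex measures $\mu$ on $\mathbb R^p$ and $\nu$ on $\mathbb R^{p+q}$, put

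$$\tilde\mu(t)=\int e_x(t)\,\mu(dx),\qquad \tilde\nu(t,s)=\int e_x(t)e_y(s)\,\nu(dx,dy).$$

Positive constants $c,C$ may change from line to line.

### 2.1. Definitions

Let $\omega(dt)=w(t)\,dt$, where $w(t)=\{C(p,\alpha)|t|^{p+\alpha}\}^{-1}$ is normalized as in [16, Lemma 1], so that

$$\int(1-\cos t\cdot x)\,\omega(dt)=|x|^\alpha .$$

Let $W$ be the continuous centered Gaussian field on $\mathbb R^p$ with

$$E[W(x)W(z)]=|x|^\alpha+|z|^\alpha-|x-z|^\alpha=\int e_x\overline{e_z}\,d\omega.\tag{2.1}$$

Define $\omega'$ and an independent field $W'$ on $\mathbb R^q$ in the same way, with exponent $\beta$. By scaling, $E\sup_{|x|\le2^k}|W(x)|=C2^{k\alpha/2}$. Summing over $k$ with weights $2^{-k\lambda}$ shows that almost surely

$$\sup_x\,\langle x\rangle^{-\lambda}|W(x)|<\infty\quad\text{for all }\lambda>\alpha/2.\tag{2.2}$$

For arbitrary $(X,Y)$ put $\theta=P_{X,Y}-P_X\otimes P_Y$. Both marginals of $\theta$ vanish, so $\tilde\theta=f_{X,Y}-f_Xf_Y$ in terms of characteristic functions.

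**Definition 1.** The distance covariance is $\mathcal V(X,Y)=\|\tilde\theta\|\in[0,\infty]$, where the norm is that of $L^2(\omega\otimes\omega')$.

**Definition 2.** Let $(X',Y')$ be an independent copy of $(X,Y)$, both independent of the fields. Put $X_W=W(X)-\int W\,dP_X$, and define $X'_W,Y_{W'},Y'_{W'}$ likewise. The Brownian covariance *exists* if the centering integrals converge absolutely almost surely and the product in

$$\mathcal W^2(X,Y)=E[X_WX'_WY_{W'}Y'_{W'}]$$

is integrable.

### 2.2. Existence of $\mathcal W(X,Y)$

Let $\mathcal H$ be the real Hilbert space of those $F\in L^2(\omega\otimes\omega')$ with $F(-t,-s)=\overline{F(t,s)}$. We need the double Wiener integral in the following form.

**Lemma 1.** *The real span of the functions $e_x\otimes e_y$, with $x,y$ rational, is dense in $\mathcal H$. There is a unique linear isometry $\mathcal I:\mathcal H\to L^2(P)$ such that $\mathcal I(e_x\otimes e_y)=W(x)W'(y)$ for all $x,y$. For $F\ne0$ and $L>0$,*

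$$P\{|\mathcal I(F)|\le L\}\le C\,(L/\|F\|)^{1/2}.\tag{2.3}$$

**Theorem 1.** *The Brownian covariance exists if and only if*

$$E\big[\langle X\rangle^{\alpha/2}\langle Y\rangle^{\beta/2}\big]<\infty.\tag{2.4}$$

*In that case $\operatorname{Cov}(W(X),W'(Y)\mid W,W')=\mathcal I(\tilde\theta)$ and $\mathcal W(X,Y)=\mathcal V(X,Y)$.*

Both are proved in the Appendix. Sufficiency of (2.4) is essentially the half-moment condition for kernel embeddings in [14]. Necessity shows that Definition 2 cannot be carried further.

## 3. Pathwise Brownian covariance

### 3.1. Definition of pathwise covariance

A *path* is a real Borel function of at most polynomial growth. A *frame* in $\mathbb R^p$ consists of three independent random elements:

- a standard normal vector $A$, whose density is written $\chi^2$ with $\chi>0$;
- a Haar distributed orthogonal matrix $O$;
- a number $S$ with law $\kappa(r)\,dr/r$, where $\kappa$ is a fixed smooth function supported in $[1,2]$.

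Given a path $g$ on $\mathbb R^p$ and $\varepsilon>0$, its magnification about $A$ is

$$U^0_\varepsilon(x)=(\varepsilon S)^{-\alpha/2}\{g(A+\varepsilon SOx)-g(A)\}.$$

Without moments, $U^0_\varepsilon(X)$ need not be integrable. We therefore damp the path far from $A$:

$$U_\varepsilon(x)=(\varepsilon S)^{-\alpha/2}\Big\{\frac{\chi(A+\varepsilon SOx)}{\chi(A)}\,g(A+\varepsilon SOx)-g(A)\Big\}.\tag{3.1}$$

For each frame this is a bounded function of $x$, and the damping factor tends to 1 as $\varepsilon\to0$. Define $V^0_{\varepsilon'}$ and $V_{\varepsilon'}$ similarly from a path $h$ on $\mathbb R^q$, the exponent $\beta$, and an independent frame $(A',O',S')$, where $A'$ has density $\chi'^2$. Expectation and probability over the two frames, *with the paths held fixed*, are denoted by $\mathsf M$.

For a finite signed measure $\nu$ put

$$Z_{\varepsilon,\varepsilon'}(\nu)=\int U_\varepsilon(x)V_{\varepsilon'}(y)\,\nu(dx,dy).$$

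Thus $Z_{\varepsilon,\varepsilon'}(\theta)$ is the ordinary covariance of $U_\varepsilon(X)$ and $V_{\varepsilon'}(Y)$ for given frames.

**Definition 3.** The pathwise covariance of $X$ and $Y$ along $(g,h)$ is the nonnegative square root of

$$\mathcal W^2_{\varepsilon,\varepsilon'}(X,Y)=\mathsf M\,Z^2_{\varepsilon,\varepsilon'}(\theta).$$

This is the covariance with respect to the processes $(U_\varepsilon,V_{\varepsilon'})$ in the sense of [16].

### 3.2. Properties of pathwise covariance

Put $u=\chi g$ and $v=\chi'h$. These functions are bounded and integrable. Define

$$I_u(\xi)=\frac{|\hat u(\xi)|^2}{(2\pi)^pw(\xi)},\qquad m_u(R)=\mathsf M\,I_u(ROx_*/S),$$

and likewise $I_v,m_v$. Polar coordinates give, with $c_0=c_0(p,\alpha)>0$,

$$m_u(R)=c_0\int\kappa(R/|\xi|)\,|\xi|^\alpha|\hat u(\xi)|^2\,d\xi.\tag{3.2}$$

**Lemma 2.** *For all paths and every finite signed measure $\nu$,*

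$$\mathsf M\,Z^2_{\varepsilon,\varepsilon'}(\nu)=\iint m_u(|t|/\varepsilon)\,m_v(|s|/\varepsilon')\,|\tilde\nu(t,s)|^2\,\omega(dt)\,\omega'(ds).\tag{3.3}$$

*Also,*

$$\mathsf M\,U^2_\varepsilon(x)=\int m_u(|t|/\varepsilon)\,|e_x(t)|^2\,\omega(dt).\tag{3.4}$$

*Proof.* Fix $O,O'$, $\rho=\varepsilon S$ and $\rho'=\varepsilon'S'$. At $A=a$, $A'=b$, the quantity $\rho^{\alpha/2}\rho'^{\beta/2}\chi(a)\chi'(b)Z_{\varepsilon,\varepsilon'}(\nu)$ equals

$$\int\{u(a+\rho Ox)-u(a)\}\{v(b+\rho'O'y)-v(b)\}\,\nu(dx,dy).$$

This function of $(a,b)$ is bounded and integrable, with Fourier transform $\hat u(\xi)\hat v(\eta)\tilde\nu(\rho O^{T}\xi,\rho'O'^{T}\eta)$. Apply Plancherel's theorem and substitute $t=\rho O^T\xi$, $s=\rho'O'^T\eta$. Since $\omega(d\xi)=\rho^\alpha\omega(dt)$, and similarly for $\omega'$, the mean of $Z^2_{\varepsilon,\varepsilon'}(\nu)$ over $A,A'$ is

$$\iint I_u(Ot/\rho)\,I_v(O's/\rho')\,|\tilde\nu(t,s)|^2\,\omega(dt)\,\omega'(ds).\tag{3.5}$$

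Tonelli's theorem gives (3.3). The same computation with one factor gives (3.4). ∎

The effect of damping is easy to bound. By (3.1),

$$\mathsf M|U_\varepsilon(x)-U^0_\varepsilon(x)|^2=\mathsf M[(\varepsilon S)^{-\alpha}D(\varepsilon SOx)],\tag{3.6}$$

where $D(z)=\int g^2(a+z)\{\chi(a+z)-\chi(a)\}^2da$. If $|g(x)|\le C\langle x\rangle^\lambda$ with $\lambda\ge0$, then $D(z)\le C|z|^2$ for $|z|\le1$ and $D(z)\le C|z|^{2\lambda}$ for $|z|\ge1$. In particular, (3.6) tends to zero for each fixed $x$.

The next two lemmas, proved in the Appendix, contain what we need about Brownian paths.

**Lemma 3.** *Let $g=W$ and $\gamma=\min(2,p/2)$. For all $r>0$,*

$$\Big\|\sup_{R\ge r}|m_u(R)-1|\Big\|_{L^2(P)}\le C\min(1,r^{-\gamma}).$$

*In particular, almost surely $m_u$ is bounded and $m_u(R)\to1$ as $R\to\infty$.*

**Lemma 4.** *Let $g=W$. Almost surely, for all $k$ and all rational $x_1,\dots,x_k$, the $\mathsf M$-law of $(U_\varepsilon(x_j))_{j\le k}$ converges weakly as $\varepsilon\to0$ to the centered Gaussian law with covariance (2.1).*

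### 3.3. The coincidence along a single pair of paths

**Theorem 2.** *For almost every pair of paths $(g,h)=(W,W')$ there is a finite constant $K$ such that the following hold for all random vectors $X\in\mathbb R^p$, $Y\in\mathbb R^q$, as $\varepsilon,\varepsilon'\to0$ in any manner.*

(i) *We have*
$$\mathcal W_{\varepsilon,\varepsilon'}(X,Y)\longrightarrow\mathcal V(X,Y)\quad\text{in }[0,\infty],$$
*and $\mathcal W_{\varepsilon,\varepsilon'}(X,Y)\le K\,\mathcal V(X,Y)$ for all $\varepsilon,\varepsilon'$.*

(ii) *If $\mathcal V(X,Y)<\infty$, the $\mathsf M$-law of $Z_{\varepsilon,\varepsilon'}(\theta)$ converges weakly, and with second moments, to the law of $\mathcal I(\tilde\theta)$. Whenever $\mathcal W(X,Y)$ exists, this is the law of $\operatorname{Cov}(W(X),W'(Y)\mid W,W')$.*

(iii) *If $\mathcal V(X,Y)=\infty$, then $|Z_{\varepsilon,\varepsilon'}(\theta)|\to\infty$ in $\mathsf M$-probability.*

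*Proof.* Fix two paths, each satisfying its version of (2.2) and the almost sure conclusions of Lemmas 3 and 4. No further null set is discarded. Put $K^2=\sup m_u\cdot\sup m_v$, and write $Z$ for $Z_{\varepsilon,\varepsilon'}$.

(i) By (3.3), for every finite signed measure $\nu$,

$$\|Z(\nu)\|_{L^2(\mathsf M)}\le K\|\tilde\nu\|.\tag{3.7}$$

The multiplier in (3.3) tends to 1 for $t,s\neq0$. Use dominated convergence if $\mathcal V<\infty$, and Fatou's lemma otherwise.

(ii) We show more generally that

$$Z(\nu)\xrightarrow{D}\mathcal I(\tilde\nu)\quad\text{for every finite signed $\nu$ with }\|\tilde\nu\|<\infty.\tag{3.8}$$

If $\nu_0$ has masses $c_j$ at finitely many rational points $(x_j,y_j)$, then $Z(\nu_0)=\sum c_jU_\varepsilon(x_j)V_{\varepsilon'}(y_j)$. Lemma 4 and independence of the frames give (3.8) for $\nu_0$.

For general $\nu$ we have $\tilde\nu\in\mathcal H$. If $f$ is bounded and 1-Lipschitz, then (3.7) and the isometry yield

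$$\limsup\big|\mathsf Mf(Z(\nu))-Ef(\mathcal I(\tilde\nu))\big|\le(K+1)\|\tilde\nu-\tilde\nu_0\|.$$

By Lemma 1 the right side can be made arbitrarily small, which proves (3.8). Second moments converge by (i), and Theorem 1 identifies the limit.

(iii) We apply (3.8) to differences of translates of $\theta$. Fix $L,T>0$ and an integer $N\ge2$. For $1\le i,j\le N$, let $\theta^{ij}$ be the translate of $\theta$ by $(iTx_*,jTy_*)$, and put

$$A_i=A+iT\varepsilon SOx_*,\qquad A'_j=A'+jT\varepsilon'S'O'y_*.$$

Since the marginals of $\theta$ vanish, $Z(\theta^{ij})$ equals $Z(\theta)$ evaluated at the base points $(A_i,A'_j)$, multiplied by

$$\frac{\chi(A_i)\chi'(A'_j)}{\chi(A)\chi'(A')}.$$

This factor tends to 1. The law of the shifted frames tends to that of the original frames in total variation. Hence, if $b_{ij}$ is the indicator of $\{|Z(\theta^{ij})|\le2L\}$,

$$\mathsf M\,b_{ij}\ge\mathsf M\{|Z(\theta)|\le L\}-o(1).$$

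Two applications of the Cauchy–Schwarz inequality give

$$\Big(N^{-2}\sum_{i,j}b_{ij}\Big)^4\le N^{-4}\sum_{i,j,k,l}b_{ij}b_{il}b_{kj}b_{kl}.$$

Terms with $i=k$ or $j=l$ contribute at most $2/N$. Any other term vanishes unless $|Z(\nu_{ijkl})|\le8L$, where $\nu_{ijkl}=\theta^{ij}-\theta^{il}-\theta^{kj}+\theta^{kl}$. Now

$$|\tilde\nu_{ijkl}|^2=4\{1-\cos((i-k)T\,t\cdot x_*)\}\{1-\cos((j-l)T\,s\cdot y_*)\}\,|\tilde\theta|^2.$$

This is $\omega\otimes\omega'$-integrable because $|\tilde\theta|\le2$. Jensen's inequality, (3.8) and (2.3) therefore give

$$\limsup\big(\mathsf M\{|Z(\theta)|\le L\}\big)^4\le\frac2N+C\max_{i\ne k,\;j\ne l}\big(L/\|\tilde\nu_{ijkl}\|\big)^{1/2}.$$

For each $r>0$, the Riemann–Lebesgue lemma shows that

$$\liminf_{T\to\infty}\|\tilde\nu_{ijkl}\|^2\ge4\iint_{|t|,|s|>r}|\tilde\theta|^2\,d\omega\,d\omega'.$$

The right side tends to $4\mathcal V^2=\infty$ as $r\to0$. Letting $T\to\infty$ and then $N\to\infty$ completes the proof. ∎

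**Remark 1.** The two paths were selected by separate conditions. When $p=q$ and $\alpha=\beta$, one may therefore use the *same* Brownian path for $X$ and $Y$. The limit law in (ii) is still the one defined by independent fields.

With slightly more than (2.4), damping is unnecessary.

**Corollary 1.** *For the same pairs of paths, the limits in Theorem 2(i), (ii) hold with $U^0_\varepsilon,V^0_{\varepsilon'}$ in place of $U_\varepsilon,V_{\varepsilon'}$, provided that $E[\langle X\rangle^\lambda\langle Y\rangle^{\lambda'}]<\infty$ for some $\lambda>\alpha/2$, $\lambda'>\beta/2$. This covers all $X,Y$ with finite second moments.*

*Proof.* We may take $\lambda,\lambda'\le1$, so that $D(z)\le C|z|^{2\lambda}$ for all $z$. By (3.4), (3.6) and independence of the frames, for $\varepsilon,\varepsilon'\le1$,

$$\|U^0_\varepsilon(x)V^0_{\varepsilon'}(y)-U_\varepsilon(x)V_{\varepsilon'}(y)\|_{L^2(\mathsf M)}\le C\big(\varepsilon^{\lambda-\alpha/2}+\varepsilon'^{\,\lambda'-\beta/2}\big)\langle x\rangle^\lambda\langle y\rangle^{\lambda'}.$$

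Integrate against $|\theta|$ and use Minkowski's inequality. ∎

**Remark 2.** For fixed frames and random paths, $(U^0_\varepsilon,V^0_{\varepsilon'})$ has exactly the law of $(W,W')$. The squared undamped pathwise covariance thus has mean $\mathcal W^2(X,Y)$ at every scale. Identity (1.1) says that this *mean* is $\mathcal V^2$. Corollary 1 says that the random variable itself tends to $\mathcal V^2$, almost surely and for all the distributions at once.

## 4. Extensions

### 4.1. Uniform relative error

For $(g,h)=(W,W')$ define

$$\mathcal E(\varepsilon,\varepsilon')=\sup\left|\frac{\mathcal W^2_{\varepsilon,\varepsilon'}(X,Y)}{\mathcal V^2(X,Y)}-1\right|,$$

where the supremum is over all dependent pairs with $|X|\le1$ and $|Y|\le1$. The dependence may be arbitrarily weak, and the distribution may be chosen after the paths are seen. Put

$$r_{p,\alpha}(\varepsilon)=\begin{cases}\varepsilon^{p/2},&p+2\alpha<4,\\ \varepsilon^{p/2}\sqrt{\log(1/\varepsilon)},&p+2\alpha=4,\\ \varepsilon^{2-\alpha},&p+2\alpha>4.\end{cases}$$

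**Theorem 3.** *Almost surely, $\mathcal E(\varepsilon,\varepsilon')\to0$ as $\varepsilon,\varepsilon'\to0$. For all sufficiently small $\varepsilon,\varepsilon'$,*

$$c\{r_{p,\alpha}(\varepsilon)+r_{q,\beta}(\varepsilon')\}\le\|\mathcal E(\varepsilon,\varepsilon')\|_{L^2(P)}\le C\{r_{p,\alpha}(\varepsilon)+r_{q,\beta}(\varepsilon')\},$$

*with constants depending only on $p,q,\alpha,\beta,\kappa$. The lower bound already holds for one fixed two-point distribution.*

The proof is in the Appendix. Uniformity over all distributions thus costs only a constant factor. The three regimes are the familiar ones for a single quadratic functional of a Gaussian field (Breuer and Major [3], Dobrushin and Major [4]). For Brownian motion the rate is $\sqrt\varepsilon$ when $p=1$, $\varepsilon\sqrt{\log(1/\varepsilon)}$ when $p=2$, and $\varepsilon$ when $p\ge3$.

### 4.2. The class of paths that give distance covariance

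Define the averaged quadratic variation of a path by $Q_g(\varepsilon)=\frac12\mathsf MU^2_\varepsilon(x_*)$, and define $Q_h$ likewise. By (3.6), the existence and value of its limit are unchanged if $U^0_\varepsilon$ is used. Plancherel's theorem gives

$$Q_g(\varepsilon)=(2\pi)^{-p}\varepsilon^{-\alpha}\int\psi(\varepsilon|\xi|)\,|\hat u(\xi)|^2\,d\xi,\tag{4.1}$$

where $\psi(\tau)=\mathsf M[S^{-\alpha}\{1-\cos(\tau S\,x_*\cdot Ox_*)\}]$. Note that $0\le\psi\le2$, and $\psi(\tau)\ge c\tau^2$ for $0\le\tau\le1$.

Call $(Bx_*,By_*)$, with $B$ uniform on $\{0,1\}$, the *Bernoulli pair*. For this pair $\tilde\theta=\frac14e_{x_*}\otimes e_{y_*}$, so Lemma 2 gives

$$\mathcal V^2=\tfrac14,\qquad\mathcal W^2_{\varepsilon,\varepsilon'}=\tfrac14Q_g(\varepsilon)Q_h(\varepsilon').\tag{4.2}$$

**Theorem 4.** *For deterministic paths $g,h$, the following are equivalent, all limits being taken as $\varepsilon,\varepsilon'\to0$.*

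(i) *$\mathcal W_{\varepsilon,\varepsilon'}(X,Y)\to\mathcal V(X,Y)$ for all random vectors $X,Y$.*

(ii) *This convergence holds for the Bernoulli pair.*

(iii) *$Q_g(\varepsilon)\to b$ and $Q_h(\varepsilon')\to1/b$ for some $0<b<\infty$.*

*Proof.* Clearly (i) implies (ii). Assume (ii), and let $0<\eta<1$. By (4.2) there is a fixed $\varepsilon'$ with $|Q_g(\varepsilon)Q_h(\varepsilon')-1|\le\eta$ for all small $\varepsilon$. The upper and lower limits of $Q_g$ are therefore positive and finite, with ratio at most $(1+\eta)/(1-\eta)$. This gives (iii).

Assume (iii). After multiplying $g$ and $h$ by reciprocal constants, we may take $b=1$. By (4.1), $Q_g(\varepsilon)\le2\varepsilon^{-\alpha}\|u\|_2^2$, so $Q_g$ is bounded on $(0,\infty)$. The integrand in (3.2) is supported on $R/2\le|\xi|\le R$. Comparison with (4.1) gives $m_u(R)\le CQ_g(1/R)$, so $m_u$ is bounded.

Let $m$ be a weak-star limit point in $L^\infty(\omega)$ of $m_u(|\cdot|/\varepsilon)$ as $\varepsilon\to0$. It is even and nonnegative. By (3.4), scaling and rotation invariance, for $x\ne0$,

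$$\int(1-\cos t\cdot x)\,m(t)\,\omega(dt)=\lim|x|^\alpha Q_g(\varepsilon|x|)=|x|^\alpha.$$

A Lévy measure is determined by its characteristic exponent [13, Theorem 8.1], so $m=1$. Hence $m_u(|\cdot|/\varepsilon)\to1$ weak-star, and the same holds for $m_v$.

Product functions span a dense subspace of $L^1(\omega\otimes\omega')$, so the bounded multiplier in (3.3) also tends to 1 weak-star. This proves (i) when $\mathcal V<\infty$. When $\mathcal V=\infty$, restrict the integral to $|t|,|s|>r$, pass to the limit, and let $r\to0$. ∎

The value $\mathcal V$ therefore depends only on quadratic variation. The limit law in Theorem 2 needs more. For example, when $\alpha=1$ and $g$ is the indicator of a ball, $Q_g$ has a positive finite limit, but $U_\varepsilon(x)\to0$ in probability.

### 4.3. Translations alone

Wschebor's theorem uses only a random base point. For Theorem 2 that is not enough.

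**Theorem 5.** *Modify Definition 3 by taking $S=S'=1$ and $O,O'$ equal to identity matrices. Let $0\le\lambda<\alpha/2$. For almost every pair $(W,W')$ there is a distribution with $Y$ two-valued, $E|X|^\lambda<\infty$ and $\mathcal V(X,Y)<\infty$, such that*

$$\limsup_{\varepsilon\to0}\mathcal W_{\varepsilon,\varepsilon'}(X,Y)=\infty\quad\text{for every }\varepsilon'>0.$$

The proof is in the Appendix.

## 5. Applications

In this section $\alpha=\beta=1$.

**Example 1 (Heavy tails).** Let $X=X_0+Bx_*$ and $Y=Y_0+By_*$, where $X_0,Y_0,B$ are independent and $B$ is uniform on $\{0,1\}$. Then $\tilde\theta=\frac14(f_{X_0}e_{x_*})\otimes(f_{Y_0}e_{y_*})$, so $0<\mathcal V\le\frac12$ whatever the laws of $X_0,Y_0$. If $E|X_0|^{1/2}=\infty$, Brownian covariance does not exist, but Theorem 2(i), (ii) apply.

If instead $X=Y$ is standard Cauchy, then $\tilde\theta(t,s)=e^{-|t+s|}-e^{-|t|-|s|}\ge ct$ for $0<t<1$ and $-2t<s<-t$. Hence $\mathcal V=\infty$, and Theorem 2(iii) applies.

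**Example 2 (Sample statistics).** Let $\mathcal V_n$ and $\mathcal W_n$ be the values of $\mathcal V$ and $\mathcal W_{\varepsilon_n,\varepsilon'_n}$ at the empirical distribution of a sample of size $n$. Suppose the observations satisfy $|X_k|\le R_n$ and $|Y_k|\le R'_n$. Rescaling in (3.3) gives

$$|\mathcal W_n^2-\mathcal V_n^2|\le\mathcal E(\varepsilon_nR_n,\varepsilon'_nR'_n)\,\mathcal V_n^2.$$

The same bound holds for every permutation of the $Y$ sample. Choose the scales so that $\varepsilon_nR_n$ and $\varepsilon'_nR'_n$ tend to zero, however slowly. Then $\mathcal W_n^2=(1+o(1))\mathcal V_n^2$ for almost every fixed pair of paths. Under finite first moments, $n\mathcal W_n^2$ therefore has the same null limit as $n\mathcal V_n^2$ and diverges under dependence [16, Corollary 2]. Relative error is what matters here, since $\mathcal V_n^2$ is of order $1/n$ under independence.

**Example 3 (Finitely many paths).** Suppose the expectation in (1.1) is replaced by an average over $k$ simulated pairs of paths. On any $k+2$ points of the unit ball there is a nonzero signed measure $\mu$ that annihilates the constants and the $k$ paths on $\mathbb R^p$. Normalize it so that $\mu^+$ and $\mu^-$ are probability measures. Let $Y=By_*$, and let $X$ have law $\mu^+$ when $B=1$ and $\mu^-$ when $B=0$. Then

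$$\tilde\theta=\tfrac14\,\tilde\mu\otimes e_{y_*}.\tag{5.1}$$

Thus $\mathcal V>0$, while all $k$ covariances vanish. The worst relative error is at least 1 for every $k$, in contrast with Theorem 3.

## 6. Summary

The equality of Brownian covariance and distance covariance is the averaged form of a property of individual paths. One typical pair of paths recovers, in the limit of magnification, the distance covariance of every distribution. When that value is finite, it also recovers the full law of the Brownian conditional covariance. On bounded sets the convergence is uniform in relative error, at the same rate as for a single Bernoulli pair. Quadratic variation characterizes the paths that recover distance covariance, and averaging over translations alone does not suffice.

## Appendix: Proofs of statements

### A.1. Proof of Lemma 1

If $f\in L^2(\omega)$ is orthogonal to every $e_x$, it is orthogonal to $e_{x+x_*}-e_x=e^{it\cdot x}e_{x_*}$. The integrable function $\bar fe_{x_*}w$ then has zero Fourier transform, so $f=0$ a.e. Hence the complex span of the $e_x\otimes e_y$ is dense in $L^2(\omega\otimes\omega')$.

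The contraction $F\mapsto\frac12\{F(t,s)+\overline{F(-t,-s)}\}$ fixes $\mathcal H$ and replaces coefficients by their real parts. So the real span is dense in $\mathcal H$. Rational points suffice, because $\|e_x-e_z\|^2_{L^2(\omega)}=2|x-z|^\alpha$. By (2.1) and independence, $\mathcal I$ preserves inner products on the span and extends uniquely.

Let $F$ be in the span, with $\|F\|=1$. By the singular value decomposition, $\mathcal I(F)$ has the law of $\sum_{j\ge1}\sigma_jN_jN'_j$, where the variables are independent standard normal and $\sum\sigma_j^2=1$. This is also the law of $N_0(\sum\sigma_j^2N_j^2)^{1/2}$. Convexity of $z^{-1/4}$ gives

$$E|\mathcal I(F)|^{-1/2}\le\big(E|N_0|^{-1/2}\big)^2<\infty.$$

Fatou's lemma extends this to all unit vectors of $\mathcal H$. Markov's inequality gives (2.3). ∎

### A.2. Proof of Theorem 1

Put $T_k=\int_{|x|\le k}|W|\,dP_X$. Minkowski's inequality gives $ET_k^2\le\frac\pi2(ET_k)^2$. By the Paley–Zygmund inequality, $P\{T_k\ge ET_k/2\}\ge1/(2\pi)$. If $\int|W|\,dP_X<\infty$ almost surely, the means $ET_k$ must therefore be bounded, which says that $E|X|^{\alpha/2}<\infty$. The converse follows from Tonelli's theorem. The same argument applies to $Y$.

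Assume these two marginal conditions. The variable $W(x)-\int W\,dP_X$ is centered normal with standard deviation $\sigma(x)=\sqrt2|x|^{\alpha/2}+O(1)$. Define $\sigma'(y)$ similarly.

Any two centered normal variables with standard deviations $\sigma_1,\sigma_2$ satisfy

$$\sigma_1\sigma_2/32\le E|G_1G_2|\le\sigma_1\sigma_2,$$

since $P\{|G_i|\ge\sigma_i/4\}\ge3/4$. Conditioning on $X,X',Y,Y'$ shows that $E|X_WX'_WY_{W'}Y'_{W'}|$ lies between two positive multiples of $\{E[\sigma(X)\sigma'(Y)]\}^2$. This is finite exactly when (2.4) holds.

Under (2.4), $\tilde\theta=\int e_x\otimes e_y\,d\theta$ is a Bochner integral in $\mathcal H$. Hence $\mathcal I(\tilde\theta)=\int W(x)W'(y)\,d\theta$, which is the conditional covariance. Conditioning on the fields gives $\mathcal W^2=E[\mathcal I(\tilde\theta)^2]=\mathcal V^2$. ∎

### A.3. Proof of Lemma 3

Put $d=p+\alpha$ and $\Gamma(\xi,\eta)=E[\hat u(\xi)\overline{\hat u(\eta)}]$. We first show that, for some $R_0$ and $c_1>0$,

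$$|\Gamma(\xi,\eta)|^2\le C\big(\langle\xi\rangle\langle\eta\rangle\langle\xi-\eta\rangle\big)^{-d},\tag{A.1}$$

$$\Gamma(\xi,\xi)=(2\pi)^pw(\xi)\{1+O(|\xi|^{-2})\}\quad\text{as }|\xi|\to\infty,\tag{A.2}$$

$$|\Gamma(\xi,\eta)|\ge c|\xi|^{-d}\quad\text{if }|\xi|\ge R_0,\ |\xi-\eta|\le c_1.\tag{A.3}$$

The function $\hat\chi$ is real, even and Schwartz. By (2.1),

$$\Gamma(\xi,\eta)=\int\{\hat\chi(\xi-t)-\hat\chi(\xi)\}\{\hat\chi(\eta-t)-\hat\chi(\eta)\}\,\omega(dt).$$

For every $N$, the first bracket differs from $\hat\chi(\xi-t)1_{\{|t|>1\}}$ by at most $C_N\langle\xi\rangle^{-N}\min(1,|t|)$. From $\langle t\rangle^{-1}\le\langle\xi-t\rangle/\langle\xi\rangle$ we also get $\int_{|t|>1}|\hat\chi(\xi-t)|\,\omega(dt)\le C\langle\xi\rangle^{-d}$. Consequently, for $N\ge d$,

$$\Gamma(\xi,\eta)=\int_{|t|>1}\hat\chi(\xi-t)\hat\chi(\eta-t)\,\omega(dt)+O\big(\langle\xi\rangle^{-N}\langle\eta\rangle^{-d}+\langle\xi\rangle^{-d}\langle\eta\rangle^{-N}\big).$$

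The error term satisfies (A.1), since $\langle\xi-\eta\rangle\le\langle\xi\rangle\langle\eta\rangle$. So does the integral, because for $|t|>1$,

$$w(t)\le C\,\frac{\langle\xi-t\rangle^{d}\langle\eta-t\rangle^{d}}{(\langle\xi\rangle\langle\eta\rangle\langle\xi-\eta\rangle)^{d/2}}.$$

Now let $|\xi|$ be large and $|\xi-\eta|\le1$. Substitute $t=\xi-z$. The region $|z|>|\xi|/2$ contributes $O(|\xi|^{-N})$ for every $N$. On its complement,

$$w(\xi-z)=w(\xi)\Big\{1+d\,\frac{\xi\cdot z}{|\xi|^2}+O\Big(\frac{|z|^2}{|\xi|^2}\Big)\Big\}.$$

Therefore

$$\Gamma(\xi,\eta)/w(\xi)=\int\hat\chi(z)\hat\chi(z+\eta-\xi)\,dz+O(|\xi|^{-1}).$$

The integral is continuous in $\eta-\xi$ and equals $(2\pi)^p$ at zero, proving (A.3). When $\eta=\xi$, the linear term integrates to zero by symmetry, proving (A.2).

For bounded, real, even $\varphi$, put $J(\varphi)=\int\varphi|\hat u|^2d\xi$. The Gaussian fourth moment formula gives

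$$\operatorname{Cov}(|\hat u(\xi)|^2,|\hat u(\eta)|^2)=|\Gamma(\xi,\eta)|^2+|\Gamma(\xi,-\eta)|^2.$$

Since $\langle\cdot\rangle^{-d}$ is integrable, (A.1) and Young's convolution inequality yield

$$\operatorname{Var}J(\varphi)=2\iint\varphi(\xi)\varphi(\eta)|\Gamma(\xi,\eta)|^2\,d\xi\,d\eta\le C\int\varphi^2(\xi)\langle\xi\rangle^{-2d}\,d\xi.\tag{A.4}$$

By (3.2), $\sup_{R\le1}m_u(R)\le C\|u\|_2^2$, and this bound belongs to $L^2(P)$. Together with (A.2), it gives

$$|Em_u(R)-1|\le C\min(1,R^{-2}).\tag{A.5}$$

Both $m_u(R)$ and $R\,dm_u/dR$ have the form $J(\varphi)$ with $|\varphi|\le CR^\alpha1_{\{R/2\le|\xi|\le R\}}$. For $R\ge1$, (A.4) bounds their variances by $CR^{-p}$. Apply the inequality $\sup_{[R,2R]}|f|\le|f(R)|+\int_R^{2R}|f'|$ to $f=m_u-Em_u$, and add (A.5). We obtain

$$\Big\|\sup_{[R,2R]}|m_u-1|\Big\|_{L^2(P)}\le CR^{-\gamma},\qquad R\ge1.$$

Summing over dyadic intervals proves the stated bound. The almost sure assertions follow because the supremum in the lemma is monotone in $r$. ∎

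### A.4. Proof of Lemma 4

Fix rational $c_j,x_j$, $1\le j\le k$. For $a\in\mathbb R^p$ and an orthogonal matrix $o$, put

$$G_\rho(a,o)=\rho^{-\alpha/2}\sum_jc_j\{W(a+\rho ox_j)-W(a)\}.$$

This is centered normal with variance $\sigma^2=\operatorname{Var}\sum c_jW(x_j)$.

The covariance of two increments of $W$ is a mixed second difference of $|\cdot|^\alpha$. For small $\rho$ and $|a-b|\ge\sqrt\rho$, it follows that

$$|E\,G_\rho(a,o)G_\rho(b,o')|\le C\rho^{2-\alpha}|a-b|^{\alpha-2}\le C\rho^{1-\alpha/2}.$$

For two such variables, $Ee^{i(G-G')}-e^{-\sigma^2}=e^{-\sigma^2}(e^{EGG'}-1)$. Two independent copies of $A$ lie within distance $\sqrt\rho$ with probability $O(\rho^{p/2})$. Thus $\Phi(\rho)=\mathsf Me^{iG_\rho(A,O)}-e^{-\sigma^2/2}$ satisfies

$$E|\Phi(\rho)|^2\le C(\rho^{1-\alpha/2}+\rho^{p/2}).$$

Hence $\int_0^1|\Phi(\rho)|\,d\rho/\rho<\infty$ almost surely. On that event,

$$\Big|\mathsf M\exp\Big\{i\sum_jc_jU^0_\varepsilon(x_j)\Big\}-e^{-\sigma^2/2}\Big|\le\|\kappa\|_\infty\int_\varepsilon^{2\varepsilon}|\Phi(\rho)|\,\frac{d\rho}\rho\longrightarrow0.$$

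Intersect these countably many events. By (3.6), the same limits hold for $U_\varepsilon$. By (3.4) and Lemma 3, the laws of $(U_\varepsilon(x_j))_{j\le k}$ are tight. Every limit law has the required characteristic function at rational arguments, hence everywhere. ∎

### A.5. Proof of Theorem 3

Define

$$\mathcal E_u(\varepsilon)=\sup_\mu\Big|\int\{m_u(|t|/\varepsilon)-1\}|\tilde\mu(t)|^2\,\omega(dt)\Big|,$$

where $\mu$ ranges over complex measures on the closed unit ball with total mass zero and $\|\tilde\mu\|_{L^2(\omega)}=1$. Define $\mathcal E_v(\varepsilon')$ similarly. These quantities and $\mathcal E$ are measurable, being suprema of continuous functions of $(u,v)\in L^2\times L^2$.

If $|X|,|Y|\le1$, each section $\tilde\theta(\cdot,s)$ or $\tilde\theta(t,\cdot)$ is the transform of a complex measure of mass zero on the unit ball. Write $m_um_v-1=(m_u-1)m_v+(m_v-1)$ in (3.3) and integrate one variable at a time. This gives

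$$\mathcal E\le\mathcal E_u+\mathcal E_v+\mathcal E_u\mathcal E_v.\tag{A.6}$$

*Upper bound.* Take $\mu$ as above, and fix a smooth compactly supported $\zeta$ equal to 1 on the unit ball. For smooth $f$, Fourier inversion and the Cauchy–Schwarz inequality give

$$\Big|\int f\,d\mu\Big|=(2\pi)^{-p}\Big|\int\widehat{f\zeta}\,\tilde\mu\,dt\Big|\le C\Big(\int\frac{|\widehat{f\zeta}|^2}{w}\,dt\Big)^{1/2}.$$

Apply this to $f(x)=e^{it\cdot x}$ and its derivatives in $t$. All derivatives of $\tilde\mu$ of order at most four are then bounded on $|t|\le1$, uniformly in $\mu$.

The spherical mean $F(\tau)=\mathsf M|\tilde\mu(\tau Ox_*)|^2$ is even and vanishes at zero. Taylor's formula therefore gives $|F(\tau)-b_\mu\tau^2|\le C\tau^4$ on $[0,1]$, with $|b_\mu|\le C$. Splitting the integral at $|t|=1$, we obtain

$$\mathcal E_u(\varepsilon)\le\sup_{R\ge1/\varepsilon}|m_u(R)-1|+C|T_\varepsilon|+C\int_0^1|m_u(\tau/\varepsilon)-1|\,\tau^{3-\alpha}d\tau,\tag{A.7}$$

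where

$$T_\varepsilon=\int_0^1\{m_u(\tau/\varepsilon)-1\}\tau^{1-\alpha}d\tau=\varepsilon^{2-\alpha}\int_0^{1/\varepsilon}\{m_u(R)-1\}R^{1-\alpha}dR.$$

By Lemma 3 and dominated convergence, the right side of (A.7) tends to zero almost surely. With (A.6), this proves the first assertion.

By Lemma 3, the first and third terms of (A.7) are $O(\varepsilon^\gamma)$ in $L^2(P)$; here we use $3-\alpha-\gamma>-1$. By (A.5), $|ET_\varepsilon|\le C\varepsilon^{2-\alpha}$. By (3.2), $T_\varepsilon$ differs by a constant from some $J(\varphi)$ with

$$0\le\varphi(\xi)\le C\varepsilon^{2-\alpha}|\xi|^21_{\{|\xi|\le1/\varepsilon\}}.$$

Thus (A.4) gives

$$\operatorname{Var}T_\varepsilon\le C\varepsilon^{4-2\alpha}\Big(1+\int_1^{1/\varepsilon}R^{3-p-2\alpha}dR\Big)\le Cr^2_{p,\alpha}(\varepsilon).$$

Both $\varepsilon^\gamma$ and $\varepsilon^{2-\alpha}$ are $O(r_{p,\alpha}(\varepsilon))$. Hence $\|\mathcal E_u(\varepsilon)\|_{L^2(P)}\le Cr_{p,\alpha}(\varepsilon)$. Independence of the fields and (A.6) give the upper bound.

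*Lower bound.* By (4.1), $Q_W(\varepsilon)=J(\varphi)$, where $\varphi\ge0$ everywhere and $\varphi(\xi)\ge c\varepsilon^{2-\alpha}|\xi|^2$ for $|\xi|\le1/\varepsilon$. In the equality in (A.4), retain only $R_0\le|\xi|\le1/(2\varepsilon)$ and $|\eta-\xi|\le c_1$. For small $\varepsilon$, (A.3) gives

$$\operatorname{Var}Q_W(\varepsilon)\ge c\varepsilon^{4-2\alpha}\int_{R_0}^{1/(2\varepsilon)}R^{3-p-2\alpha}dR\ge cr^2_{p,\alpha}(\varepsilon).$$

Also $EQ_W(\varepsilon)\to1$, by (3.4) and (A.5). The corresponding statements hold for $W'$. Finally, (4.2) and independence give

$$E\mathcal E^2\ge E(Q_WQ_{W'}-1)^2\ge(EQ_{W'})^2\operatorname{Var}Q_W+(EQ_W)^2\operatorname{Var}Q_{W'}.$$

This proves the lower bound, using only the Bernoulli pair. ∎

### A.6. Proof of Theorem 5

We first show that $I_u$ is almost surely unbounded. Put $\xi_k=kTx_*$ and

$$G_k=\operatorname{Re}\hat u(\xi_k)\big/\sqrt{(2\pi)^pw(\xi_k)},\qquad k\ge1.$$

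The covariance of $\operatorname{Re}\hat u(\xi)$ and $\operatorname{Re}\hat u(\eta)$ is $\frac12\{\Gamma(\xi,\eta)+\Gamma(\xi,-\eta)\}$. By (A.1) and (A.2), for large $T$ the $G_k$ have variances at least $1/4$ and pairwise correlations at most $1/2$.

Slepian's inequality [15] states that, for centered Gaussian vectors with unit variances, increasing the correlations increases the distribution function of the maximum. Hence, for $L>0$ and independent standard normal $N_k$,

$$P\Big\{\max_{k\le n}G_k\le L\Big\}\le P\Big\{\max_{1\le k\le n}(N_0+N_k)/\sqrt2\le2L\Big\}\longrightarrow0.$$

Since $I_u(\xi_k)\ge G_k^2$, the claim follows. Fix paths for which $I_u$ is unbounded and $v\ne0$.

Let $\mathcal B$ be the Banach space of signed measures on $\mathbb R^p$ with mass zero and finite norm

$$\|\mu\|_{\mathcal B}=\int\langle x\rangle^\lambda d|\mu|+\|\tilde\mu\|_{L^2(\omega)}.$$

Define seminorms by $H_k^2(\mu)=\int I_u(kt)|\tilde\mu(t)|^2\omega(dt)$. They are continuous, since $H_k(\mu)\le k^{\alpha/2}\|u\|_2\,|\mu|(\mathbb R^p)$.

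Suppose that $\sup_kH_k(\mu)<\infty$ for every $\mu\in\mathcal B$. The uniform boundedness principle then gives $H_k\le L\|\cdot\|_{\mathcal B}$ for some $L$ and all $k$. Applied to the image of $\mu$ under $x\mapsto kx$, this yields

$$k^{\alpha/2}H_1(\mu)\le L\Big(k^\lambda\int\langle x\rangle^\lambda d|\mu|+k^{\alpha/2}\|\tilde\mu\|_{L^2(\omega)}\Big).$$

Since $\lambda<\alpha/2$, letting $k\to\infty$ gives $H_1(\mu)\le L\|\tilde\mu\|_{L^2(\omega)}$. Every real, even, smooth function with compact support away from zero equals $\tilde\mu$ for some $\mu\in\mathcal B$. As $I_u$ is even and continuous, it follows that $I_u\le L^2$, a contradiction.

So $\sup_kH_k(\mu)=\infty$ for some $\mu\in\mathcal B$. Normalize $\mu$ and construct $(X,Y)$ from it as in Example 3. Then $E|X|^\lambda<\infty$, and $\mathcal V<\infty$ by (5.1). By (3.5),

$$\mathcal W^2_{1/k,\varepsilon'}(X,Y)=\tfrac1{16}H_k^2(\mu)\,\varepsilon'^{-\beta}\,\|v(\cdot+\varepsilon'y_*)-v\|_2^2.$$

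The last norm is positive, because a nonzero square integrable function cannot be periodic. ∎

## References

[1] Beck, J. (1987). Irregularities of distribution. I. *Acta Math.* **159** 1–49.

[2] Böttcher, B., Keller-Ressel, M. and Schilling, R. L. (2018). Detecting independence of random vectors: generalized distance covariance and Gaussian covariance. *Mod. Stoch. Theory Appl.* **5** 353–383.

[3] Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.* **13** 425–441.

[4] Dobrushin, R. L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. *Z. Wahrsch. Verw. Gebiete* **50** 27–52.

[5] Edelmann, D. and Goeman, J. (2022). A regression perspective on generalized distance covariance and the Hilbert–Schmidt independence criterion. *Statist. Sci.* **37** 562–579.

[6] Föllmer, H. (1981). Calcul d'Itô sans probabilités. In *Séminaire de Probabilités XV. Lecture Notes in Math.* **850** 143–150. Springer.

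[7] Janson, S. (2019). On distance covariance in metric and Hilbert spaces. arXiv:1910.13358.

[8] Kanagawa, M., Hennig, P., Sejdinovic, D. and Sriperumbudur, B. K. (2018). Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582.

[9] Langmore, I. (2025). Random field representations of kernel distances. arXiv:2505.23141.

[10] León, J. R. and Rouault, A. (2019). Large deviations and Wschebor's theorems. arXiv:1904.01255.

[11] Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* **41** 3284–3305. Errata: **46** 2400–2405 and **49** 2668–2670.

[12] Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems* **20**.

[13] Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge Univ. Press.

[14] Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.* **41** 2263–2291.

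[15] Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* **41** 463–501.

[16] Székely, G. J. and Rizzo, M. L. (2009). Brownian distance covariance. *Ann. Appl. Stat.* **3** 1236–1265.

[17] Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* **35** 2769–2794.

[18] Wschebor, M. (1992). Sur les accroissements du processus de Wiener. *C. R. Acad. Sci. Paris Sér. I Math.* **315** 1293–1296.
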